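\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xbm}{\bm{x}}
\newcommand{\abm}{\bm{a}}
\newcommand{\kbm}{\bm{k}}
\newcommand{\Kbm}{\bm{K}}
\newcommand{\fbm}{\bm{f}}
\newcommand{\Ibm}{\bm{I}}
\newcommand{\ubm}{\bm{u}}
\newcommand{\vbm}{\bm{v}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that Practical Efficient Global Optimization is No-regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
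Efficient global optimization (EGO) minimizes a noise-free black-box function by
maximizing the expected improvement (EI) of a Gaussian process model. Practical EGO
adds a fixed positive nugget to the covariance matrix of that model. Wang et al.\ (2026)
proved that its cumulative regret is $\Ocal(\sqrt{T\gamma_T\log T})$, where $\gamma_T$
is the maximum information gain. In this paper, we give a shorter, self-contained proof
under the same assumptions. One chain of elementary inequalities shows that the regret
of each sample is at most a fixed fraction of the regret of the previous sample, plus a
multiple of the posterior standard deviation. Summing this recursion proves the
theorem. The argument has no case analysis and does not use the closed form of EI. The
same chain also replaces $\log T$ by $\log(2+\gamma_T)$.
\end{abstract}

\section{Introduction}\label{se:intro}

Efficient global optimization (EGO)~\cite{jones} is a method for the problem
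\[
  \underset{\xbm\in C}{\text{minimize}}\quad f(\xbm),
\]
where $C\subset\Rbb^d$ is compact and $f$ is a black box that can be evaluated exactly.
It fits a Gaussian process (GP) to the values seen so far and then evaluates $f$ where
the expected improvement (EI) is largest. Implementations commonly add a \textit{nugget}
$\epsilon>0$ to the diagonal of the covariance matrix, for numerical as well as
statistical reasons~\cite{gramacy}. Following~\cite{source}, we call the resulting
algorithm \textit{practical EGO}.

The \textit{simple regret} of EGO was analyzed in~\cite{bull}, for $f$ in a reproducing
kernel Hilbert space (RKHS), by comparing EI at the new sample with EI at a minimizer.
The \textit{cumulative regret} $R_T$ also charges the samples that fail to improve on
the best value. For the upper confidence bound (UCB) rule, it was bounded
in~\cite{srinivas} through the maximum information gain $\gamma_T$. Modified EI rules
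were studied along these lines in~\cite{wangfreitas,tranthe,hu}. In~\cite{nguyen}, the
authors stop once EI falls below a threshold, and use the Gaussian tail to limit how
poor the posterior mean of a sample can be. In~\cite{incumbent}, such a threshold is
derived, in the noisy Bayesian setting, from a lower bound on the posterior variance.

In~\cite[Theorem~3.6]{source}, Wang, Wang, Chiang, Mueller, Hartland and Petra built on
these ideas to prove $R_T=\Ocal(\sqrt{T\gamma_T\log T})$ for practical
EGO.\footnote{Statement numbers and comparisons refer to the March 2026 version
of~\cite{source}. A later version is cited in~\cite{liu} for the no-regret property and
for a one-dimensional counterexample with $\epsilon=0$. We have not seen its text.}
This is the closest work to ours, and it contains the only proof of the theorem that we
know. That proof rests on five lemmas about EI and its closed form (Lemmas B.1, B.3,
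B.5, B.8 and B.9 there). It treats improving and non-improving samples separately, and
it sums a leftover exploitation term along the subsequence of improving samples. For
UCB, in contrast, one bounds the regret of a single sample and adds up. This suggests a
question: \textit{Can practical EGO be analyzed as directly as UCB?}

We show that it can, and make two contributions.
\begin{itemize}
\item First, we prove that the instantaneous regret $r_t$ satisfies the contraction
\[
  r_t\le \Phi(B)\,r_{t-1}+\Ocal(\sqrt{\log t})\,\sigma_{t-1}(\xbm_t),
\]
where $B$ bounds the RKHS norm of $f$, $\Phi$ is the standard normal distribution
function, and $\sigma_{t-1}$ is the posterior standard deviation. Its proof is one
chain of five inequalities, which replaces the five lemmas, the two cases and the
subsequence argument. Summation gives the theorem of~\cite{source}, including its rates
for the squared exponential (SE) and Mat\'ern kernels.
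\item Second, we obtain from the same chain the sharper bound
$R_T=\Ocal(\sqrt{T\gamma_T\log(2+\gamma_T)})$. For every $B$ and $\epsilon$, its explicit
coefficient of $\sqrt{T\gamma_T}$ is at most that of~\cite{source}.
\end{itemize}

Section~\ref{se:back} fixes the notation. Section~\ref{se:regret} states the contraction
and the theorem, and Section~\ref{se:nugget} states the sharper bound.
Section~\ref{se:concl} concludes. The complete proof of the theorem is in
Appendices~\ref{ap:prelim}--\ref{ap:cumu} and takes about a page.
Appendix~\ref{ap:back} derives the growth rates of $\gamma_T$, which~\cite{source}
quotes from the literature, and Appendix~\ref{ap:nugget} proves the sharper bound.

\section{Background}\label{se:back}

We describe the model, the algorithm and the regret, in the notation of~\cite{source}.

\subsection{Gaussian Process}

Let $k$ be a positive semidefinite kernel. For samples $\xbm_1,\dots,\xbm_t\in C$, write
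$\Kbm_t=[k(\xbm_i,\xbm_j)]_{i,j\le t}$, $\kbm_t(\xbm)=[k(\xbm_i,\xbm)]_{i\le t}$ and
$\fbm_{1:t}=[f(\xbm_i)]_{i\le t}$. With nugget $\epsilon>0$, the posterior mean and
variance are
\begin{equation}\label{eq:post}
  \mu_t(\xbm)=\kbm_t(\xbm)^\top(\Kbm_t+\epsilon\Ibm)^{-1}\fbm_{1:t},\qquad
  \sigma_t^2(\xbm)=k(\xbm,\xbm)-\kbm_t(\xbm)^\top(\Kbm_t+\epsilon\Ibm)^{-1}\kbm_t(\xbm),
\end{equation}
with $\mu_0=0$ and $\sigma_0^2(\xbm)=k(\xbm,\xbm)$. The SE kernel with length scale $l$
is $\exp(-\norm{\xbm-\xbm'}_2^2/(2l^2))$. The Mat\'ern kernel with smoothness $\nu>0$
has the spectral form~\cite[Section~4.2]{gpml}
\begin{equation}\label{eq:matern}
  k(\xbm,\xbm')=\int_{\Rbb^d}e^{i\omega\cdot(\xbm-\xbm')}S(\omega)\,d\omega,\qquad
  S(\omega)\propto(2\nu/l^2+\norm{\omega}_2^2)^{-\nu-d/2},
\end{equation}
where $S$ is normalized to be a probability density.

\subsection{Expected Improvement}

Let $Z$ be a standard normal variable, with density $\phi$ and distribution function
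$\Phi$. Put $y_+=\max\{y,0\}$ and $f_t^+=\min_{i\le t}f(\xbm_i)$. The expected
improvement is
\begin{equation}\label{eq:EI}
  EI_t(\xbm)=\Ebb\big(f_t^+-\mu_t(\xbm)+\sigma_t(\xbm)Z\big)_+ .
\end{equation}
Practical EGO starts from $T_0\ge1$ arbitrary samples. For $t>T_0$, it evaluates $f$ at
any point
\begin{equation}\label{eq:rule}
  \xbm_t\in\operatorname*{argmax}_{\xbm\in C}EI_{t-1}(\xbm).
\end{equation}
The only Gaussian integral that we need is
\begin{equation}\label{eq:tail}
  0<\Ebb(Z-w)_+<\int_w^\infty z\,\phi(z)\,dz=\phi(w)\qquad(w>0).
\end{equation}

\subsection{Additional Background}

Let $\xbm^*$ minimize $f$ on $C$. As in~\cite{source}, this minimum and the maxima
in~\eqref{eq:rule} are taken to be attained, which is automatic for continuous $k$. The
instantaneous and cumulative regrets are
\[
  r_t=f(\xbm_t)-f(\xbm^*),\qquad R_T=\sum_{t=1}^Tr_t,
\]
and an algorithm is \textit{no-regret} if $R_T/T\to0$. We abbreviate
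\[
  s_t=\sigma_{t-1}(\xbm_t),\qquad \Delta_t=f_t^+-f(\xbm^*)=\min_{i\le t}r_i .
\]
The maximum information gain is
\[
  \gamma_T=\sup_{\xbm_1,\dots,\xbm_T\in C}\tfrac12\log\det(\Ibm+\Kbm_T/\epsilon).
\]
Repeated points are allowed here, since the algorithm may return to a sample.

\section{Regret Bound}\label{se:regret}

We first collect three facts about the posterior. We then state the contraction for
$r_t$ and sum it.

\subsection{Assumptions and Preliminary Results}

We work under the assumption of~\cite{source}.

\begin{assumption}\label{as:rkhs}
The set $C$ is compact and $k(\xbm,\xbm)=1$ on $C$. The function $f$ belongs to the RKHS
$H_k$ of $k$, and $\norm{f}_{H_k}\le B$ for some $B>0$.
\end{assumption}

The following facts hold for every sequence of samples. They are known;
see~\cite{chowdhury} for (a), \cite{incumbent,source} for (b) and~\cite{srinivas}
for~(c). Appendix~\ref{ap:prelim} proves all three.

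\begin{lemma}\label{lem:gp}
Let $C_\gamma=2/\log(1+1/\epsilon)$. For all $t\ge0$, $T\ge1$ and $\xbm\in C$,
\[
  \text{\rm(a)}\ \ |f(\xbm)-\mu_t(\xbm)|\le B\sigma_t(\xbm),\qquad
  \text{\rm(b)}\ \ \sqrt{\frac{\epsilon}{t+\epsilon}}\le\sigma_t(\xbm)\le1,\qquad
  \text{\rm(c)}\ \ \sum_{i=1}^Ts_i^2\le C_\gamma\gamma_T .
\]
\end{lemma}

\subsection{Instantaneous Regret Bound}

Define
\begin{equation}\label{eq:const}
  p=\Pbb(Z>B),\qquad q=\Ebb(Z-B)_+,\qquad
  w_t=\log^{1/2}\Big(\frac{t+\epsilon}{2\pi\epsilon q^2}\Big).
\end{equation}
By~\eqref{eq:tail}, $0<q<\phi(0)$. Thus $w_t$ is the positive solution of
$\phi(w_t)=q\sqrt{\epsilon/(t+\epsilon)}$.

\begin{lemma}\label{lem:inst}
For every $t>T_0$, practical EGO satisfies
\begin{equation}\label{eq:contraction}
  r_t\le(1-p)\,r_{t-1}+(B+w_t)\,s_t .
\end{equation}
\end{lemma}

\paragraph{Proof Sketch for Lemma~\ref{lem:inst}.}
Start from $EI_{t-1}(\xbm^*)\le EI_{t-1}(\xbm_t)$ and apply Lemma~\ref{lem:gp}(a) inside
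both expectations. On the left, keep only the event $Z>B$. On the right, write
$Z=w+(Z-w)$. For every real $w$, this gives
\begin{equation}\label{eq:key}
  p\,\Delta_{t-1}+q\,\sigma_{t-1}(\xbm^*)
  \le\big(\Delta_{t-1}-r_t+(B+w)s_t\big)_++s_t\,\Ebb(Z-w)_+ .
\end{equation}
At $w=w_t$, the second term on the right is smaller than the second term on the left.
The first term on the right therefore exceeds $p\Delta_{t-1}\ge0$, and its positive part
can be dropped. Rearranging and using $\Delta_{t-1}\le r_{t-1}$
gives~\eqref{eq:contraction}. Each step is written out in Appendix~\ref{ap:inst}.

\begin{remark}[Where the simplification comes from]
The comparison with $\xbm^*$ goes back to~\cite{bull}. The use of a variance lower bound
against the Gaussian tail comes from~\cite{incumbent,source}, following~\cite{nguyen}.
In~\cite{source}, $EI_{t-1}(\xbm^*)$ is bounded below twice, by a multiple of
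$\Delta_{t-1}$ and by a multiple of $\sigma_{t-1}(\xbm^*)$, and the two bounds feed
separate arguments. Inequality~\eqref{eq:key} keeps a sum of the two. One summand absorbs
the tail and the other supplies the factor $1-p$, whether or not $\xbm_t$ improves on
$f_{t-1}^+$.
\end{remark}

\subsection{Cumulative Regret Bound}

In the $\Ocal$ notation, $B$, $\epsilon$, $T_0$, $k$ and $C$ are fixed and $T\to\infty$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:rkhs}, practical EGO satisfies, for every $T\ge1$,
\begin{equation}\label{eq:main}
  R_T\le\frac1p\Big(2BT_0+(B+w_T)\sqrt{C_\gamma T\gamma_T}\Big).
\end{equation}
Hence $R_T=\Ocal(\sqrt{T\gamma_T\log T})$. For the SE kernel,
$R_T=\Ocal(T^{1/2}\log^{(d+2)/2}T)$. For the Mat\'ern kernel with any $\nu>0$,
$R_T=\Ocal(T^{\frac{\nu+d}{2\nu+d}}\log^{1/2}T)$.
\end{theorem}

\paragraph{Proof Sketch for Theorem~\ref{thm:main}.}
Sum~\eqref{eq:contraction}, move $(1-p)R_T$ to the left, and apply the Cauchy--Schwarz
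inequality with Lemma~\ref{lem:gp}(c). See Appendix~\ref{ap:cumu}.

\medskip
Thus practical EGO is no-regret whenever $\gamma_T\log T=o(T)$, and in particular for
both kernels. Theorem~\ref{thm:main} contains~\cite[Theorem~3.6]{source}, whose Mat\'ern
rate is stated for $\nu>\frac12$ with the larger logarithmic exponent
$\frac{2\nu+d/2}{2\nu+d}$.

\begin{remark}[Inexact maximization]
Suppose only that $EI_{t-1}(\xbm_t)\ge\alpha\,EI_{t-1}(\xbm^*)$ for a fixed
$\alpha\in(0,1]$. The left side of~\eqref{eq:key} is then multiplied by $\alpha$. So
Lemma~\ref{lem:inst} and Theorem~\ref{thm:main} hold with $\alpha p$ and $\alpha q$ in
place of $p$ and $q$.
\end{remark}

\section{Effect of the Nugget}\label{se:nugget}

The nugget cannot be dropped. With $\epsilon=0$, EGO can have linear cumulative regret
for Mat\'ern kernels with $\nu=d\ge2$~\cite[Corollary~3]{liu}. In~\eqref{eq:key}, the
nugget keeps $\sigma_{t-1}(\xbm^*)$ large enough to absorb the tail term. That term
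carries a factor $s_t$, which Lemma~\ref{lem:inst} bounds by $1$. Keeping this factor
leads to a sharper result.

\begin{theorem}\label{thm:sharp}
Let $c=(1-p)/p$ and
\[
  \bar w_T=\log^{1/2}\Big(\frac{(1/\epsilon+1/T)\,C_\gamma\gamma_T}{2\pi q^2}\Big).
\]
Under Assumption~\ref{as:rkhs}, practical EGO satisfies, for every $T\ge1$,
\begin{equation}\label{eq:sharp}
  R_T\le2B(T_0+c)+\big(\bar w_T+B+c\,(B+q)\big)\sqrt{C_\gamma T\gamma_T}.
\end{equation}
Hence $R_T=\Ocal(\sqrt{T\gamma_T\log(2+\gamma_T)})$. For the SE kernel,
$R_T=\Ocal\big((T\log^{d+1}T\,\log\log T)^{1/2}\big)$.
\end{theorem}

\begin{remark}[Comparison of constants]
Let $\tau(z)=\Ebb(z+Z)_+$, so that $q=\tau(-B)$. In~\cite[Lemma~3.5]{source}, the
coefficient of $\sqrt{C_\gamma T\gamma_T}$ is
$w_T+B+\frac{\tau(B)}{\tau(-B)}(B+\phi(0))$. The coefficient in~\eqref{eq:sharp} is no
larger, term by term. Hadamard's inequality gives $C_\gamma\gamma_T\le T$, so
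$\bar w_T\le w_T$, and we have seen that $q<\phi(0)$. Also, $\tau$ is log-concave as a
convolution of log-concave functions. Hence $\tau'/\tau=\Phi/\tau$ is nonincreasing, and
$c=\Phi(B)/\Phi(-B)\le\tau(B)/\tau(-B)$. The additive constants of the two bounds differ,
but neither depends on $T$ or $\epsilon$.
\end{remark}

\section{Conclusions}\label{se:concl}

The instantaneous regret of practical EGO contracts by the factor $1-p=\Phi(B)$ at every
step, up to an exploration term of the kind that appears for UCB. The no-regret theorem
of~\cite{source} follows by summation, and the same inequality improves its logarithmic
factor. As in~\cite{source}, the constants grow like $e^{B^2/2}$ up to powers of $B$. We
do not address whether this dependence, or the remaining logarithmic factor, is
necessary.

\appendix

\section{Background}\label{ap:back}

The next lemma is used only to specialize the regret bounds to the two kernels, and we
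claim no novelty for it. The SE rate is in~\cite{srinivas}. The Mat\'ern rate quoted
in~\cite{source}, which has an extra logarithmic factor, is from~\cite{vakiliinfo}. It
assumes uniformly bounded eigenfunctions, and \cite{janz}, a study of these rates,
points out that this assumption is not verified there. We therefore give a direct proof,
using a sum of the type found in~\cite{seeger}.

\begin{lemma}\label{lem:gamma}
On a compact $C\subset\Rbb^d$, the SE kernel has $\gamma_T=\Ocal(\log^{d+1}T)$, and the
Mat\'ern kernel with $\nu>0$ has $\gamma_T=\Ocal(T^{d/(2\nu+d)})$.
\end{lemma}

\begin{proof}
Adding $\vbm\vbm^*/\epsilon$ to a Hermitian matrix $\bm M\succeq\Ibm$ multiplies its
determinant by $1+\vbm^*\bm M^{-1}\vbm/\epsilon\le1+\norm{\vbm}_2^2/\epsilon$. So if
$\Kbm_T\preceq\sum_m\vbm_m\vbm_m^*$, with $\norm{\vbm_m}_2^2\le T\lambda_m$ and
$\sum_m\lambda_m<\infty$, then
\begin{equation}\label{eq:logsum}
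  \log\det(\Ibm+\Kbm_T/\epsilon)\le\sum_m\log(1+T\lambda_m/\epsilon).
\end{equation}
Below, $A$ and $A'$ are constants independent of $T$ and of the samples.

\textit{SE kernel.} Rescale so that $l=1$. Then
$k(\xbm,\xbm')=\sum_{m\in\mathbb N_0^d}\psi_m(\xbm)\psi_m(\xbm')$ with
$\psi_m(\xbm)=e^{-\norm{\xbm}_2^2/2}\xbm^m/\sqrt{m!}$. As $C$ is bounded,
$\psi_m^2\le\lambda_m:=Ae^{-\norm{m}_1}$ on $C$. In~\eqref{eq:logsum}, the
$\Ocal(\log^dT)$ terms with $\norm{m}_1\le2\log T$ are each $\Ocal(\log T)$. The others
add up to at most $(A/\epsilon)\sum_me^{-\norm{m}_1/2}=\Ocal(1)$.

\textit{Mat\'ern kernel.} Rescale so that $C\subset[-1,1]^d$. Take a smooth $\chi$ that
equals $1$ on $C$ and has compact support in $(-\pi,\pi)^d$. Its transform
$h(\xi)=(2\pi)^{-d}\int\chi(\xbm)e^{-i\xi\cdot\xbm}d\xbm$ decays faster than any power,
so $H=\sup_\omega\sum_{m\in\mathbb Z^d}|h(m-\omega)|$ is finite. Let
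$\ubm_\omega=[e^{i\omega\cdot\xbm_j}]_{j\le T}$, so that $\norm{\ubm_\omega}_2^2=T$. The
Fourier series of $\chi(\xbm)e^{i\omega\cdot\xbm}$ gives
$\ubm_\omega=\sum_mh(m-\omega)\ubm_m$. By the Cauchy--Schwarz inequality,
$\ubm_\omega\ubm_\omega^*\preceq H\sum_m|h(m-\omega)|\,\ubm_m\ubm_m^*$. Integrating
against $S$ and using~\eqref{eq:matern},
\[
  \Kbm_T\preceq\sum_m\lambda_m\ubm_m\ubm_m^*,\qquad
  \lambda_m=H\int|h(m-\omega)|\,S(\omega)\,d\omega\le A(1+\norm{m}_2)^{-2\nu-d}.
\]
The last bound follows from
$1+\norm{m}_2\le(1+\norm{m-\omega}_2)(1+\norm{\omega}_2)$ and the decay of $h$ and $S$.
Compare each term of~\eqref{eq:logsum} with an integral over the unit cube centered at
$m$. The sum is then at most
$\int_{\Rbb^d}\log(1+A'T\norm{\xi}_2^{-2\nu-d})\,d\xi$. This integral converges, and by
scaling it is a constant times $T^{d/(2\nu+d)}$.
\end{proof}

\section{Preliminary Results}\label{ap:prelim}

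\begin{proof}[Proof of Lemma~\ref{lem:gp}]
Let $\abm=(\Kbm_t+\epsilon\Ibm)^{-1}\kbm_t(\xbm)$ and
$g=k(\cdot,\xbm)-\sum_{i\le t}a_ik(\cdot,\xbm_i)$. The reproducing property gives the
standard identities (see, e.g., \cite{vakilisimple})
\[
  f(\xbm)-\mu_t(\xbm)=\langle f,g\rangle_{H_k},\qquad
  \norm{g}_{H_k}^2+\epsilon\norm{\abm}_2^2
  =1-2\abm^\top\kbm_t(\xbm)+\abm^\top(\Kbm_t+\epsilon\Ibm)\abm=\sigma_t^2(\xbm).
\]
Part (a) follows by the Cauchy--Schwarz inequality. In (b), the upper bound is clear
from~\eqref{eq:post}. Since every $k(\cdot,\xbm')$ has norm $1$, the lower bound follows
from
\[
  1=\norm{k(\cdot,\xbm)}_{H_k}\le\norm{g}_{H_k}+\sqrt t\,\norm{\abm}_2
  \le\sqrt{1+t/\epsilon}\;\sigma_t(\xbm).
\]
For (c), the Schur complement formula gives
$\det(\Ibm+\Kbm_t/\epsilon)=(1+s_t^2/\epsilon)\det(\Ibm+\Kbm_{t-1}/\epsilon)$. As
$s_t^2\le1$ and the logarithm is concave,
\[
  \log(1+1/\epsilon)\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log(1+s_t^2/\epsilon)
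  =\log\det(\Ibm+\Kbm_T/\epsilon)\le2\gamma_T.\qedhere
\]
\end{proof}

\section{Instantaneous Regret Bound Proof}\label{ap:inst}

\begin{proof}[Proof of Lemma~\ref{lem:inst}]
Write $\Delta=\Delta_{t-1}$ and $\sigma^*=\sigma_{t-1}(\xbm^*)$. Then
$f_{t-1}^+-f(\xbm^*)=\Delta$ and $f_{t-1}^+-f(\xbm_t)=\Delta-r_t$. For every real $w$,
\begin{align*}
  p\Delta+q\sigma^*
  &\le\Ebb\big(\Delta+\sigma^*(Z-B)\big)_+
     &&\text{since } y_+\ge y\,\mathbf 1_{\{Z>B\}},\\
  &\le EI_{t-1}(\xbm^*)
     &&\text{by~\eqref{eq:EI} and Lemma~\ref{lem:gp}(a)},\\
  &\le EI_{t-1}(\xbm_t)
     &&\text{by~\eqref{eq:rule}},\\
  &\le\Ebb\big(\Delta-r_t+s_t(Z+B)\big)_+
     &&\text{by~\eqref{eq:EI} and Lemma~\ref{lem:gp}(a)},\\
  &\le\big(\Delta-r_t+(B+w)s_t\big)_++s_t\,\Ebb(Z-w)_+
     &&\text{since }(y+y')_+\le y_++y'_+ .
\end{align*}
This is~\eqref{eq:key}. Take $w=w_t$. By~\eqref{eq:tail} and Lemma~\ref{lem:gp}(b),
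\[
  s_t\,\Ebb(Z-w_t)_+<\phi(w_t)=q\sqrt{\epsilon/(t+\epsilon)}\le q\sigma^* .
\]
Hence $\big(\Delta-r_t+(B+w_t)s_t\big)_+>p\Delta\ge0$. A nonzero positive part equals
its argument, so
\begin{equation}\label{eq:gap}
  r_t\le(1-p)\Delta_{t-1}+(B+w_t)s_t .
\end{equation}
Finally, $\Delta_{t-1}\le r_{t-1}$.
\end{proof}

\section{Cumulative Regret Bound Proof}\label{ap:cumu}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:gp}(a) with $t=0$ gives $|f|\le B$, so $0\le r_t\le2B$. Use this for
$t\le T_0$, and use~\eqref{eq:contraction} with $w_t\le w_T$ for $T_0<t\le T$. Adding up,
\[
  R_T\le2BT_0+(1-p)R_T+(B+w_T)\sum_{t=1}^Ts_t .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gp}(c),
$\sum_{t\le T}s_t\le\sqrt{C_\gamma T\gamma_T}$, and~\eqref{eq:main} follows. The general
rate holds because $w_T=\Ocal(\sqrt{\log T})$ and $C_\gamma\gamma_T\ge s_1^2=1$.
Inserting Lemma~\ref{lem:gamma} gives the rates for the two kernels.
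\end{proof}

\section{Proof of Nugget Effect}\label{ap:nugget}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $t\le T$, let $v_t=(w_T^2+\log s_t^2)^{1/2}$. This is real and positive, since
Lemma~\ref{lem:gp}(b) gives $w_T^2+\log s_t^2\ge-\log(2\pi q^2)>0$. For $T_0<t\le T$, we
use~\eqref{eq:key} at two values of $w$.

First take $w=v_t$. Then
$s_t\,\Ebb(Z-v_t)_+<s_t\phi(v_t)=\phi(w_T)\le q\,\sigma_{t-1}(\xbm^*)$. As in
Appendix~\ref{ap:inst}, inequality~\eqref{eq:gap} follows with $v_t$ in place of $w_t$.

Next take $w=-B$. Since $(\Delta_{t-1}-r_t)_+=\Delta_{t-1}-\Delta_t$ and
$\Ebb(Z+B)_+=B+q$,
\[
  p\Delta_{t-1}\le\Delta_{t-1}-\Delta_t+(B+q)s_t .
\]
Up to constants, this is the inequality behind the simple regret bound of~\cite{bull}.
Together, the two estimates give
\[
  r_t\le c\,(\Delta_{t-1}-\Delta_t)+\big(v_t+B+c\,(B+q)\big)s_t .
\]
The first terms telescope to at most $2Bc$, and the initial samples cost at most
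$2BT_0$. By Jensen's inequality and Lemma~\ref{lem:gp}(c),
\[
  \frac1T\sum_{t=1}^Tv_t^2\le w_T^2+\log\Big(\frac1T\sum_{t=1}^Ts_t^2\Big)
  \le w_T^2+\log\frac{C_\gamma\gamma_T}{T}=\bar w_T^2 .
\]
The Cauchy--Schwarz inequality now gives
$\sum_{t\le T}v_ts_t\le\bar w_T\sqrt{C_\gamma T\gamma_T}$ and
$\sum_{t\le T}s_t\le\sqrt{C_\gamma T\gamma_T}$, which proves~\eqref{eq:sharp}. The rates
follow from $\bar w_T^2=\Ocal(\log(2+\gamma_T))$ and Lemma~\ref{lem:gamma}.
\end{proof}

\end{document}
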